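# Generalized Linear Losses in Non-interactive Local Differential Privacy: The Optimal Gaussian Width Bound and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gaboardi and Xu proposed to bound the excess risk of convex Lipschitz generalized linear losses, under non-interactive local differential privacy, by the Gaussian width $G$ of the constraint set instead of the dimension $p$. We determine how far this can go. Let $N=n\epsilon^2$. We first prove a lower bound for every convex constraint set, in terms of the volumes of its projections. We then give a 1-bit protocol with excess risk $O(G/\log^{3/2}N)$, and show that this is the optimal bound in terms of $G$ whenever $G\le\sqrt{\log N}$. For the simplex and the $\ell_1$ ball one can do better: the minimax risk is $\Theta(\log^{-3/2}N+\sqrt{\log p/N})$ whenever $4\log N\le p\le e^N$. We also obtain matching bounds, set by set, for unconditional convex bodies and for sets with regularly decaying entropy numbers.

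## 1 Introduction

In the local model of differential privacy (LDP) [10], each player randomizes her own record before the server sees it. A protocol is non-interactive if no message depends on the other players' messages. Such protocols are easy to deploy, but convex learning with them can need exponentially many players [3]. This makes it important to know which structural assumptions help, and by how much. We study the effect of the constraint set.

**Problem setting [19].** Let $\mathcal C$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^p$. Player $i$ holds $x_i=(y_i,z_i)$ with $\|y_i\|_2\le1$ and $|z_i|\le 1$. The loss is $\ell(w,x)=f(\langle w,y\rangle,z)$, where the link $f$ is convex and 1-Lipschitz in its first argument. For a dataset $D$ of size $n$, write
$$\hat L(w)=\frac1n\sum_i\ell(w,x_i),\qquad \mathrm{Err}_D(w)=\hat L(w)-\min_{\mathcal C}\hat L.$$
The population excess risk $\mathrm{Err}_{\mathcal P}$ is defined in the same way. The Gaussian width of $\mathcal C$ is $G=\mathbb E\max_{w\in\mathcal C}\langle g,w\rangle$, where $g$ is standard normal.

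**Motivation.** Using dimension reduction as in [9], Wang, Gaboardi and Xu state the following for the case $n\ll p$. We specialize to Gaussian projections and constant failure probability.

**Theorem 1** ([19, Section 7]). *For isotropic $\mathcal C$ and $\epsilon\le1/4$, there is a non-interactive $O(\epsilon)$-LDP algorithm with*
$$\mathrm{Err}_D=\tilde O\bigg(\Big(\frac{\sqrt{G+\sqrt{\log n}}}{\sqrt n\,\epsilon}\Big)^{\frac1{1+m}}\bigg),\qquad m=\Theta\Big(\frac{(G+\sqrt{\log n})^2\log n}{\gamma^2}\Big),$$
*where $\gamma<1$ is the distortion of the projection.*

Their main examples are the simplex and the $\ell_1$ ball, where $G\asymp\sqrt{\log p}$, in dimensions up to $e^{cn}$. The bound has no explicit dependence on $p$. However, $m=\Omega(\log^2n)$, so it does not tend to zero with $n$.

This raises three questions. *i)* What is the best possible bound in terms of $G$? *ii)* Which property of a given set determines its rate? *iii)* What is the true rate for the simplex and the $\ell_1$ ball, and how much does smoothness help there?

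**Our Contributions.** Put $N=n\epsilon^2$.

1. For every $\mathcal C$ and every $m$, the absolute loss forces excess risk $\Omega(N^{-2/m}v_m/m)$. Here $v_m$ is the largest volume radius of an $m$-dimensional projection of $\mathcal C$ (Theorem 2).
2. Excess risk $O(G/\log^{3/2}N)$ is achievable on every set, and the bound is optimal (Corollary 1). Thus $\epsilon^{-2}\exp(O(1+(G/\alpha)^{2/3}))$ players suffice for error $\alpha$, in any dimension.
3. The volume bound is tight for unconditional bodies, in the sense of Theorem 4. It is also tight when the entropy numbers decay regularly with exponent above $1/2$ (Theorem 5).
4. For the simplex and the $\ell_1$ ball, with $\alpha$ small and $p\ge\alpha^{-2/3}$, the sample complexity is
$$n\epsilon^2=\exp\big(\Theta(\alpha^{-2/3})\big)+\Theta(\alpha^{-2}\log p).$$
The dimension enters only additively. Smoothness of order $h$ replaces $2/3$ by $2/(3h)$ (Theorem 6).

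| Source | Constraint set | Result |
|---|---|---|
| [19] | Width $G$ | Risk bound does not tend to $0$ |
| [18], $(\epsilon,\delta)$-LDP | Any | $n=p\cdot(1/(\alpha\epsilon))^{O(\alpha^{-3})}$ suffices |
| [3] | Euclidean ball, large $p$ | $n\ge\exp(\Omega(\alpha^{-0.19}))$ |
| **This paper** | Worst set of width $G\le\sqrt{\log N}$ | Risk $\Theta(G/\log^{3/2}N)$ |
| **This paper** | $\ell_q$ ball, $1\le q\le2$, $G\le N^{1/3}$ | Risk $\Theta((\log N)^{-1/2-1/q})$ |
| **This paper** | Simplex or $\ell_1$ ball, $p\le e^N$ | Risk $\Theta(\log^{-3/2}N+\sqrt{\log p/N})$ |

*Table 1: Convex Lipschitz generalized linear losses. The last three rows assume $p\ge5\log N$.*

All proofs are in the Appendix.

## 2 Related Works

Smith, Thakurta and Upadhyay [16] began the study of non-interactive locally private convex optimization. Zheng, Mou and Wang [20] treated smooth generalized linear losses by polynomial approximation. They also obtained error $\tilde O((\log p/N)^{1/4})$ for the squared loss on the $\ell_1$ ball.

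For Lipschitz links, the closest results are the upper bound of Wang, Gaboardi, Smith and Xu [18] and the lower bound of Dagan and Feldman [3]. Both concern losses of the form $\varphi(z\langle w,y\rangle)$, and neither adapts to the shape of $\mathcal C$. We work with the class of [19], and our hard loss is $|\langle w,y\rangle-z|$ with real labels.

Our protocol is an instance of the local factorization mechanism of Edmonds, Nikolov and Ullman [6]. They characterize query release and agnostic classification through an approximate factorization norm. Our work lies in finding factorizations and hard distributions that match for a given convex set. The information inequality we use comes from [5, 6]. Hiding a signal at high frequencies is a familiar device in hardness proofs, for example [15].

Volumes of projections were used by Hardt and Talwar [8] for linear queries in the central model. Błasiok et al. [2] use covering numbers and Gaussian width for query release. Our comparison of entropy with volume (Lemma 6) follows the method of Milman and Pisier [12, 13]; see also [7].

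## 3 Preliminaries

**Differential privacy in the local model.**

**Definition 1** ([10]). A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(x)\in E]\le e^\epsilon\Pr[Q(x')\in E]$ for all $x,x',E$. In a non-interactive protocol, public randomness selects an $\epsilon$-LDP randomizer for each player. The players run these independently, and the server outputs a point of $\mathcal C$.

All protocols below are non-interactive. The next algorithm is a 1-bit variant of the vector randomizer of [5].

> **Algorithm 1: 1-bit vector average**
>
> **Input:** player $i$ holds $u_i\in\mathbb R^d$ with $\|u_i\|\le1$. Let $\lambda=\tanh(\epsilon/2)$.
> 1. Draw independent public vectors $g_i\sim\mathcal N(0,I_d)$.
> 2. Player $i$ sends $b_i\in\{\pm1\}$ with mean $\lambda\|u_i\|\operatorname{sign}\langle g_i,u_i\rangle$.
> 3. The server outputs $\hat u=\frac{\sqrt{\pi/2}}{\lambda n}\sum_ib_ig_i$.

**Lemma 1.** *Algorithm 1 is $\epsilon$-LDP. Let $\bar u=\frac1n\sum_iu_i$. For every finite set $\mathcal A$ of vectors of norm at most $\Gamma$,*
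$$\mathbb E\max_{a\in\mathcal A}|\langle a,\hat u-\bar u\rangle|\le C\Gamma\sqrt{\log(2|\mathcal A|)/N}.$$

**Lemma 2** ([5, 6]). *Let $(P_w,P'_w)$ be pairs of distributions indexed by a random $w$. Let $T_w,T'_w$ be the laws of a protocol's transcript on $n$ i.i.d. records from each. Writing $Pq=\int q\,dP$,*
$$\mathbb E_w\,\mathrm{KL}(T_w\|T'_w)\le 11N\sup_{|q|\le1}\mathbb E_w(P_wq-P'_wq)^2 .$$

**Geometry of the constraint set.** Let $P_E$ denote orthogonal projection onto a subspace $E$.

**Definition 2.** For an integer $1\le m\le p$ and a real $j>0$:

- The *volume number* is $v_m=\max_{\dim E=m}\big(\operatorname{vol}(P_E\mathcal C)/\operatorname{vol}(B_2^m)\big)^{1/m}$.
- The *entropy number* $r_j$ is the least $r$ such that at most $e^j$ Euclidean balls of radius $r$ cover $\mathcal C$.
- The *coordinate scale* $\tau_j$ is the unique $\tau>0$ with $\max_{w\in\mathcal C}\sum_{l=1}^p\log(1+w_l^2/\tau^2)=j$.

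We use Sudakov's inequality [13, Chapter 5]: every $\eta$-separated subset $S\subseteq\mathcal C$ has $\log|S|\le CG^2/\eta^2$. In particular, $r_j\le CG/\sqrt j$.

**Our settings.** Throughout, $0<\epsilon\le1$, $N=n\epsilon^2\ge3$, and
$$k=\log N.$$
The diameter of $\mathcal C$ is $\Delta>0$, so $\Delta\le\min\{2,\sqrt{2\pi}\,G\}$. The constants $c,C$ are universal unless subscripted.

Let $\mathcal F_1$ be the class of measurable links $f:\mathbb R\times[-1,1]\to\mathbb R$ that are convex and 1-Lipschitz in the first argument, with $f(0,\cdot)$ bounded. For $h\ge2$, let $\mathcal F_h$ consist of those whose derivatives of orders $1,\dots,h$ in that argument are continuous and bounded by 1. The minimax risk is
$$\mathcal R_h(\mathcal C)=\sup_{f\in\mathcal F_h}\ \inf_{\text{protocols}}\ \sup_D\ \mathbb E\,\mathrm{Err}_D(w_{\rm priv}),\qquad \mathcal R=\mathcal R_1 .$$

**Lemma 3.** *(a) The worst-case expected population excess risk of a protocol exceeds the empirical one by at most $2\Delta/\sqrt n$.*

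*(b) For each of the links $|t-z|$ and $1-t$, the minimax empirical excess risk is at least $\Delta/(20\sqrt n)$. The minimax population excess risk is at least $c\Delta/\sqrt N$.*

Hence the population minimax risk is at most 41 times the empirical one, both for the absolute loss and for each class $\mathcal F_h$. We prove lower bounds for the former and upper bounds for the latter, so all our minimax bounds hold for both.

## 4 A Lower Bound for Every Constraint Set

**Theorem 2.** *For every $\mathcal C$, every $1\le m\le p$ and the loss $|\langle w,y\rangle-z|$, every protocol has worst-case expected excess risk at least*
$$c\,N^{-2/m}\,\frac{v_m}{m}.$$
*In particular, $\mathcal R(\mathcal C)\ge c\,v_{\lceil k\rceil}/k$ when $p\ge k$.*

The hard instance is a median regression $z=\langle w,y\rangle+\text{noise}$, with $w$ spread over a projection of $\mathcal C$. We use two noise laws whose medians differ by about $1/\xi$, but whose Fourier transforms agree on $[-\xi,\xi]$. To tell them apart, a randomizer must be tuned to $w$. Plancherel's identity shows that it can be tuned to only a small part of the projection.

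## 5 The Optimal Gaussian Width Bound

Each player approximates her link by a trigonometric polynomial with frequencies at most $\xi$, at the price of an error $O(1/\xi)$. It then suffices to factor one kernel, which does not depend on the link.

**Definition 3.** A *factorization at frequency $\xi$ of cost $\Gamma$* is a pair of maps $A,B$ into a complex Hilbert space such that
$$e^{\mathrm i\xi\langle w,y\rangle}=\langle A(w),B(y)\rangle,\qquad \|A(w)\|\le\Gamma,\qquad\|B(y)\|\le1$$
for all $w\in\mathcal C$ and $\|y\|\le1$. Inner products are linear in the second argument.

Fix $w_0\in\mathcal C$. Fix also a smooth function $\chi$ that equals 1 on $[-1,1]$ and is supported in $(-2,2)$. The universal constant $C_0$ below is specified in Appendix C.

> **Algorithm 2: Local Fourier Mechanism**
>
> **Input:** a finite set $S\subseteq\mathcal C$ and a factorization $(A,B)$ at frequency $\xi$. Let $M=\lfloor\Delta\xi/\pi\rfloor$ and $\omega_l=\pi l/(2\Delta)$.
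> 1. A player with record $(y,z)$ forms the 4-periodic function given on $[-2,2]$ by
> $$\phi(t)=\chi(t)\,\big[f(\langle w_0,y\rangle+\Delta t,z)-f(\langle w_0,y\rangle,z)\big]/\Delta .$$
> 2. She averages its Fourier partial sums of orders $M,\dots,2M$, obtaining $\sum_{|l|\le2M}c_le^{\mathrm i\pi lt/2}$.
> 3. She sets $u=C_0^{-1}\sum_lc_l\,e^{-\mathrm i\omega_l\langle w_0,y\rangle}B(\omega_ly/\xi)$.
> 4. Using the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, the players project their vectors onto the real span of $A(S)$ and run Algorithm 1.
> 5. The server sets $\tilde L(w)=C_0\Delta\operatorname{Re}\langle A(w),\hat u\rangle$ and returns its minimizer over $S$.

**Lemma 4.** *Algorithm 2 is $\epsilon$-LDP and uses one bit per player. For $f\in\mathcal F_h$ and every fixed nonempty $S'\subseteq S$,*
$$\mathbb E\max_{w\in S'}\big|\tilde L(w)-\hat L(w)+\hat L(w_0)\big|\le \frac{C_h\Delta}{(\Delta\xi)^h}+C\Delta\Gamma\sqrt{\frac{\log(2|S'|)}N}.$$

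We therefore want the highest frequency whose cost is a small power of $N$.

**Lemma 5.** *For every $j>0$, there are factorizations of cost at most $e^{4j}$ at each of the frequencies $j/r_j$ and $\sqrt j/\tau_j$.*

The first factorization uses a net of $\mathcal C$. The second pays for the sizes of the large coordinates of $w$, but not for their locations. This is what will remove $\log p$ from the exponent for the simplex.

**Theorem 3.** *For every $\mathcal C$, Algorithm 2 achieves*
$$\mathcal R(\mathcal C)\le C\min\Big\{\frac{r_{k/40}}{k},\ \frac{\tau_{k/40}}{\sqrt k}\Big\}+C\sqrt{\Delta G}\,N^{-1/5}.$$

Together with Theorem 2, this answers our first question.

**Corollary 1.** *(a) Every $\mathcal C$ satisfies $\mathcal R(\mathcal C)\le CG/\log^{3/2}N$.*

*(b) If $p\ge\log N$ and $0<g\le N^{1/3}$, then*
$$\sup_{\mathcal C:\ G\le g}\mathcal R(\mathcal C)\asymp\min\Big\{\frac g{\log^{3/2}N},\ \frac1{\log N}\Big\}.$$

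*(c) For every $\mathcal C$ and $\epsilon$, there is an $n$ at which the bound in (a) is tight within a factor $C\log^2(2p)$.*

In particular, bounded Gaussian width does not give polynomial sample complexity.

## 6 Matching Bounds for Individual Constraint Sets

Call $\mathcal C$ *solid* if $(t_1w_1,\dots,t_pw_p)\in\mathcal C$ whenever $w\in\mathcal C$ and $t\in[0,1]^p$. Every unconditional convex body, meaning one invariant under coordinate sign changes, is solid.

**Theorem 4.** *Every solid $\mathcal C$ satisfies*
$$c\,\frac{\tau_{5k}}{\sqrt k}\ \le\ \mathcal R(\mathcal C)\ \le\ C\,\frac{\tau_{k/40}}{\sqrt k}+C\sqrt{\Delta G}\,N^{-1/5}.$$
*In particular, let $1\le q\le2$. The unit $\ell_q$ ball has $\mathcal R\asymp k^{-1/2-1/q}$ whenever $p\ge5k$ and $G\le N^{1/3}$.*

To read this as a sample complexity, let $j_\alpha$ solve $\tau_j=\alpha\sqrt j$. Since $\tau_j$ decreases, error $\alpha$ requires $\log N\ge cj_\alpha$, and $\log N\ge Cj_\alpha+C\log(2+G/\alpha)$ suffices.

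The next result needs no symmetry.

**Theorem 5.** *Let $a>1/2$ and $\kappa\ge1$. If $j^ar_j\le\kappa k^ar_k$ for all $j>0$, then*
$$\mathcal R(\mathcal C)\asymp_{a,\kappa}\frac{r_k}{k}.$$
*The statement is false for $a=1/2$.*

For example, the monotone vectors $0\le w_1\le\dots\le w_p\le p^{-1/2}$ have minimax risk $\Theta(\log^{-2}N)$ when $p\ge k$ (Appendix D).

## 7 The Simplex and the $\ell_1$ Ball

For the two examples of [19], Corollary 1 gives $\sqrt{\log p}/\log^{3/2}N$. This is trivial once $\log p\ge\log^3N$. The true rate remains small throughout $\log p\ll N$.

**Theorem 6.** *Let $\mathcal C$ be the probability simplex or the unit $\ell_1$ ball, with $p\ge4\log N$. For every integer $h\ge1$,*
$$\mathcal R_h(\mathcal C)\asymp_h\min\bigg\{1,\ \frac1{(\log N)^{3h/2}}+\sqrt{\frac{\log p}{N}}\bigg\}.$$
*The upper bound holds for all $p\ge2$ and uses two bits per player.*

Since the features lie in the Euclidean ball, only polylogarithmically many coordinates matter at this accuracy. One bit lets the server find them. The other bit, sent at the same time, lets it evaluate the risk on whichever coordinates it finds.

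> **Algorithm 3: Two-bit mechanism for the simplex and the $\ell_1$ ball**
>
> **Preprocessing:** let $d=\min\{p,\lceil k^{3h}\rceil\}$. For each $J\subseteq[p]$ of size $d$, fix a $1/N$-net $S_J$ of $\mathcal C\cap\mathbb R^J$ with at most $(3N)^d$ points.
> 1. With budget $\epsilon/2$, run Algorithm 1 on the vectors $(|y_{i1}|,\dots,|y_{ip}|)$, obtaining $\hat\mu$.
> 2. Independently, with budget $\epsilon/2$, obtain $\tilde L$ from Algorithm 2. Use $S=\bigcup_JS_J$ and the second factorization of Lemma 5 with $j=k/40$.
> 3. Let $J$ index the $d$ largest entries of $\hat\mu$. Return the minimizer of $\tilde L$ over $S_J$.

In fixed dimension, finite smoothness gives a rate polynomial in $n$ [19]. Theorem 6 shows that no finite order of smoothness does so on the simplex once $p\ge4\log N$.

## 8 Conclusion and Discussion

We found the optimal form of the Gaussian width bound proposed in [19], and the minimax rate for both of its motivating examples.

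Two questions remain open. First, we do not know whether the volume bound is tight for every convex set of moderate width. Our matching results do not cover general sets that lack coordinate structure and have slowly decaying entropy numbers. Second, our protocols use one or two bits per player, but we have not optimized their running time.

## A Details in Section 3

**Proof of Lemma 1.** The likelihood ratio of a message is at most $(1+\lambda)/(1-\lambda)=e^\epsilon$. Rotation invariance gives $\mathbb E[b_ig_i]=\lambda\sqrt{2/\pi}\,u_i$, so $\hat u$ is unbiased.

Since $|\langle a,b_ig_i\rangle|=|\langle a,g_i\rangle|$, these independent variables are $C\Gamma$-subgaussian. Thus $\langle a,\hat u-\bar u\rangle$ is $C\Gamma/(\lambda\sqrt n)$-subgaussian. The maximal inequality and $\lambda\ge\epsilon/3$ finish the proof. ∎

**Proof of Lemma 2.** Condition on the public randomness and fix a player. Let $\nu$ be the law of her message on some fixed record. Let $q_o(x)\in[e^{-\epsilon},e^\epsilon]$ be the density, with respect to $\nu$, of the message $o$ on record $x$.

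Bounding KL by $\chi^2$, her contribution to the divergence is at most
$$e^\epsilon\int\big(P_w(q_o-1)-P'_w(q_o-1)\big)^2\,\nu(do).$$
Now use $|q_o-1|\le2\epsilon$ and $4e<11$, average over $w$, and sum over the players. ∎

**Proof of Lemma 3.** (a) Let $L$ be the population risk and $w^*$ its minimizer. Then
$$\mathrm{Err}_{\mathcal P}(w_{\rm priv})\le\mathrm{Err}_D(w_{\rm priv})+\sup_w\big[(L-\hat L)(w)-(L-\hat L)(w^*)\big].$$
Let $\sigma_i$ be independent random signs. By symmetrization and contraction, the supremum has expectation at most
$$2\,\mathbb E\sup_w\Big\langle w-w^*,\frac1n\sum_i\sigma_iy_i\Big\rangle\le\frac{2\Delta}{\sqrt n}.$$

(b) Let $\mathbf e$ be a unit vector along a diameter of $\mathcal C$. Take $z_i=1$ and $y_i=s_i\mathbf e$ with $s_i=\pm1$. Both links give the loss $1-s_i\langle w,\mathbf e\rangle$.

For the empirical bound, let the $s_i$ be independent uniform signs with average $\bar s$. Then $\mathrm{Err}_D=\frac\Delta2(|\bar s|-\bar s\hat s)$, where $\hat s\in[-1,1]$ is determined by the output.

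Given the public randomness, the posterior means of the $s_i$ are independent, centered, and bounded by $\tanh(\epsilon/2)<0.47$. Hence $\mathbb E[\bar s\hat s]\le0.47/\sqrt n$. Hölder's inequality and $\mathbb E\bar s^4\le3/n^2$ give $\mathbb E|\bar s|\ge1/\sqrt{3n}$. So $\mathbb E\,\mathrm{Err}_D\ge\Delta/(20\sqrt n)$.

For the population bound, let $s_i$ have mean $\delta$ or $-\delta$, where $\delta=1/(10\sqrt N)$. The two excess risks sum to $\delta\Delta$ at every point. By Lemma 2 and Pinsker's inequality, the transcripts are within total variation $1/2$. So one of the two expected excess risks is at least $\delta\Delta/4$. ∎

## B Details in Section 4

**Proof of Theorem 2.** Assume $v_m>0$. Let $E$ attain $v_m$, and let $K=P_E\mathcal C$ have diameter $d$. Then $v_m\le d\le\Delta$. All features will lie in $E$, so we may regard the output as a point of $K$. Set
$$M=100,\qquad \xi=2\pi M^4mN^{2/m}/v_m .$$
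We prove a population lower bound of $c/\xi$. If $\xi d>M\sqrt N$, this follows from Lemma 3(b). We may therefore assume
$$1\le\xi d\le M\sqrt N. \tag{1}$$

*Step 1: the distributions.* Let $w_0\pm\frac d2\mathbf e$ be the endpoints of a diameter of $K$, and put $K'=(K+w_0)/2$. By convexity, $w+t\mathbf e\in K$ for all $w\in K'$ and $|t|\le d/4$.

Let $Y\subset E$ be the ball with center $\mathbf e/2$ and radius $1/2$. For uniform $y\in Y$ we have $\|y\|\le1$, $\langle\mathbf e,y\rangle\in[0,1]$ and $\mathbb E\langle\mathbf e,y\rangle=1/2$. An inscribed cube gives $\operatorname{vol}(B_2^m)\ge(2/\sqrt m)^m$, so
$$\operatorname{vol}(K')\operatorname{vol}(Y)=4^{-m}v_m^m\operatorname{vol}(B_2^m)^2\ge(v_m/m)^m. \tag{2}$$

Consider the Fejér probability density and a modulation of it:
$$\rho(s)=\frac{1-\cos s}{\pi s^2}=\frac1{2\pi}\int_{-1}^1(1-|\omega|)e^{\mathrm i\omega s}d\omega,\qquad\psi(s)=\rho(s)\sin2s .$$
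Since $\psi$ is odd and $|\psi|\le\rho$, both $\rho+\psi$ and $\rho-\psi$ are probability densities. They are mirror images of each other and are bounded by $1/\pi$.

For $w\in K'$ and $\sigma=\pm1$, define $P_{w,\sigma}$ as follows. Draw $y$ uniformly from $Y$, and independently draw $s$ with density $\rho+\sigma\psi$. Put $z'=\langle w,y\rangle+s/\xi$, and let $z$ be $z'$ clipped to $[-1,1]$.

For $t\in[-1,1]$, the difference $|t-z'|-|t-z|$ does not depend on $t$. So clipping does not change differences of losses.

*Step 2: no output is good for both signs.* Let
$$\Phi(t)=\int(|t-s|-|s|)(\rho+\psi)(s)\,ds.$$
For $u\in K$, the population risk satisfies
$$L_{w,\sigma}(u)-L_{w,\sigma}(w)=\xi^{-1}\,\mathbb E_y\,\Phi\big(\sigma\xi\langle u-w,y\rangle\big). \tag{3}$$
Integration by parts and Frullani's formula give
$$b:=\int_0^\infty\psi=\frac1\pi\int_0^\infty\frac{\sin2s-\frac12\sin3s-\frac12\sin s}{s^2}\,ds=\frac{\log(27/16)}{2\pi}>0.083 .$$
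For $0\le t\le1/8$ we therefore have
$$\Phi'(t)=2\int_{-\infty}^t(\rho+\psi)-1\le-2b+\frac{2t}\pi\le-\frac1{13}.$$

By (1), the point $u=w+\sigma\mathbf e/(8\xi)$ lies in $K$. At this point, (3) is at most $-1/(208\xi)$. On the other hand, $\Phi$ is convex with $\Phi(0)=0$. So the sum of (3) over both signs is nonnegative at every $u$. Hence
$$\mathrm{Err}_{P_{w,+}}(u)+\mathrm{Err}_{P_{w,-}}(u)\ge\frac1{104\,\xi}\qquad\text{for all }u\in K. \tag{4}$$

*Step 3: the sign is hidden.* Let $w$ be uniform on $K'$, and write $\|\cdot\|_w$ for the corresponding $L^2$ norm. Fix a function $q(y,z')$ with $|q|\le1$. This includes all such functions of the clipped record. Substituting $z'=t+\langle w_0,y\rangle$ gives
$$P_{w,+}q-P_{w,-}q=2\int_{\mathbb R}F_t(w)\,dt,$$
where
$$F_t(w)=\xi\,\mathbb E_y\Big[q(y,t+\langle w_0,y\rangle)\,\psi\big(\xi t-\xi\langle w-w_0,y\rangle\big)\Big].$$

Let $|g|\le1$ and $|\omega|\ge1$. Extend the integral over $w$ from $K'$ to $E$ and apply Plancherel's identity. With (2), this gives
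$$\big\|\mathbb E_y\,g(y)e^{-\mathrm i\omega\xi\langle w-w_0,y\rangle}\big\|_w^2\le\frac{(2\pi/\xi)^m}{\operatorname{vol}(K')\operatorname{vol}(Y)}\le\Big(\frac{2\pi m}{\xi v_m}\Big)^m\le\frac1{M^4N^2}.$$
We can write $\psi(s)=\int e^{\mathrm i\omega s}\Lambda(d\omega)$, where the complex measure $\Lambda$ is supported on $1\le|\omega|\le3$ and has total variation at most 1. Minkowski's inequality then gives
$$\|F_t\|_w\le\frac{\xi}{M^2N}\qquad\text{for every }t.$$

Put $R=2M\sqrt N/\xi$, so that $R\ge2d$ by (1). For $|t|>R$ we have $|\langle w-w_0,y\rangle|\le|t|/2$. Since $|\psi(s)|\le s^{-2}$, it follows that $|F_t|\le4/(\xi t^2)$. Combining the two estimates,
$$\|P_{w,+}q-P_{w,-}q\|_w\le2\Big(\frac{2R\xi}{M^2N}+\frac8{\xi R}\Big)=\frac{16}{M\sqrt N}.$$

By Lemma 2, the average divergence between the two transcripts is at most $11\cdot256/M^2<1/2$. By Pinsker's and Jensen's inequalities, their total variation distance $\mathrm{TV}_w$ has average at most $1/2$.

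Excess risks are nonnegative. So by (4), the two expected excess risks sum to at least $(1-\mathrm{TV}_w)/(104\xi)$. Therefore some $P_{w,\sigma}$ forces expected excess risk at least $1/(416\xi)$. ∎

## C Details in Section 5

**Proof of Lemma 4.** The function $\phi$ and its Lipschitz constant are bounded by a universal constant. By Parseval's identity and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most a universal constant $C_0$. Averaging partial sums multiplies each coefficient by a number in $[0,1]$. Thus $\|u\|\le1$, and privacy follows from Lemma 1. Step 3 is well defined because $|\omega_l|\le\xi$.

The average in step 2 is a de la Vallée Poussin mean. Its uniform error is at most four times that of the best trigonometric approximation of degree $M$. The derivative $\phi^{(h-1)}$ is $C_h$-Lipschitz. So Jackson's theorem [4] bounds the error by $C_h(M+1)^{-h}\le C_h'(\Delta\xi)^{-h}$.

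For $w\in\mathcal C$, put $t=\langle w-w_0,y\rangle/\Delta\in[-1,1]$. Then
$$\ell(w,x)-\ell(w_0,x)=\Delta\phi(t),\qquad C_0\langle A(w),u\rangle=\sum_lc_le^{\mathrm i\pi lt/2}.$$
This bounds the bias by the first term of the claim. Lemma 1 gives the second term. ∎

**Proof of Lemma 5.** Tensor products show that the cost of a product of kernels is at most the product of their costs. We also use
$$e^{\mathrm i\langle s,t\rangle}=\Big\langle\bigoplus_{l\ge0}\frac{s^{\otimes l}}{\sqrt{l!}},\ \bigoplus_{l\ge0}\frac{\mathrm i^l\,t^{\otimes l}}{\sqrt{l!}}\Big\rangle. \tag{5}$$
If $\|s\|\le a$ and $\|t\|\le b$, first rescale both to have norm at most $\sqrt{ab}$. Then (5) has cost at most $e^{ab}$.

*Frequency $\xi=j/r_j$.* Write $w=w'+w''$, where $w'$ lies in a set $W$ of at most $e^j$ centers and $\|w''\|\le r_j$. The kernel $e^{\mathrm i\xi\langle w',y\rangle}$ is the inner product of a standard basis vector with $(e^{\mathrm i\xi\langle v,y\rangle})_{v\in W}$. So it has cost at most $e^{j/2}$. By (5), the kernel $e^{\mathrm i\xi\langle w'',y\rangle}$ has cost at most $e^j$.

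*Frequency $\xi=\sqrt j/\tau_j$.* Put $s=w/\tau_j$ and $t=\sqrt j\,y$. Then
$$\xi\langle w,y\rangle=\langle s,t\rangle,\qquad\sum_l\log(1+s_l^2)\le j,\qquad\|t\|^2\le j .$$
Write $s=s'+s''$, where $s'$ keeps the coordinates with $|s_l|>1$. Then $\|s''\|^2\le2j$, so $e^{\mathrm i\langle s'',t\rangle}$ has cost at most $e^{\sqrt2j}$ by (5).

For $s'$ we factor each coordinate separately. Let $\varrho(u)=1/(\pi(1+u^2))$. For real $\alpha,\beta$, define the following vectors in $\mathbb C\oplus L^2(\mathbb R,du)$:
$$\mathbf a(\alpha)=\big(1,\ \operatorname{sign}(\alpha)\,\mathbf 1_{I_\alpha}(u)\,\varrho(u)^{-1/2}\big),\qquad\mathbf b(\beta)=\big(1,\ \mathrm i\beta e^{\mathrm iu\beta}\varrho(u)^{1/2}\big).$$
Here $I_\alpha$ is the interval between $0$ and $\alpha$. Then
$$\langle\mathbf a(\alpha),\mathbf b(\beta)\rangle=1+\int_0^\alpha\mathrm i\beta e^{\mathrm iu\beta}du=e^{\mathrm i\alpha\beta}.$$
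Moreover $\|\mathbf b(\beta)\|^2=1+\beta^2$ and $\|\mathbf a(0)\|=1$. For $|\alpha|>1$,
$$\|\mathbf a(\alpha)\|^2=1+\pi|\alpha|+\pi|\alpha|^3/3\le(1+\alpha^2)^3.$$
Therefore $\|\bigotimes_l\mathbf a(s'_l)\|^2\le e^{3j}$ and $\|\bigotimes_l\mathbf b(t_l)\|^2\le e^j$. So $e^{\mathrm i\langle s',t\rangle}$ has cost at most $e^{2j}$, and the total cost is at most $e^{4j}$. ∎

**Proof of Theorem 3.** Apply Lemma 5 with $j=k/40$ and the larger of the two frequencies. Then $\Gamma\le N^{1/10}$.

Let $S$ be a maximal $\eta$-separated subset of $\mathcal C$. The function $\hat L$ is 1-Lipschitz. Lemma 4 and Sudakov's inequality give
$$\mathbb E\,\mathrm{Err}_D\le\eta+C/\xi+C\Delta N^{-2/5}(1+G/\eta).$$
Take $\eta=\sqrt{\Delta G}\,N^{-1/5}$ and use $\Delta\le CG$. ∎

**Proof of Corollary 1.** (a) Insert $r_{k/40}\le CG/\sqrt k$ and $\Delta\le CG$ into Theorem 3.

(b) For the upper bound, use (a) together with $r_{k/40}\le1$ and $\sqrt{\Delta G}N^{-1/5}\le CN^{-1/30}$. For the lower bound, let $m=\lceil k\rceil$. Take an $m$-dimensional ball of radius $\min\{1,g/\sqrt m\}$. Its width is at most $g$, and Theorem 2 gives the claim.

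(c) We use the Milman–Pisier inequality ([12]; see [11, Theorem 1.5 and (2.8)]). It states that a symmetric convex body $K$ has Gaussian width at most
$$C\sum_m m^{-1/2}\log(1+m)\,v_m(K).$$
Apply it to $K=\mathcal C-\mathcal C$ in its span. This body has width $2G$.

The Rogers–Shephard inequality [14] gives $\operatorname{vol}(L-L)\le4^m\operatorname{vol}(L)$ for convex bodies $L\subset\mathbb R^m$. Hence $v_m(K)\le4v_m(\mathcal C)$. So some $m$ satisfies $\sqrt m\,v_m(\mathcal C)\ge cG/\log^2(2p)$. Choose $n$ with $3e^m\le N\le3e^m+1$ and apply Theorem 2. ∎

## D Details in Section 6

**Proof of Theorem 4.** The upper bound is part of Theorem 3. For the lower bound, let $\tau=\tau_{5k}$, and choose $w\in\mathcal C$ with $\sum_l\log(1+w_l^2/\tau^2)=5k$.

Make each coordinate with $|w_l|\ge\tau$ a group by itself. Group the other coordinates greedily so that each group has squared norm in $[\tau^2,2\tau^2)$, leaving a remainder of squared norm below $\tau^2$. Let $\lambda_1,\dots,\lambda_m\ge\tau$ be the norms of all the groups.

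Group $g$ contributes at most $2+2\log(\lambda_g/\tau)$ to the sum, and the remainder contributes at most 1. Since $k>1$, we get $m\ge1$ and
$$\prod_{g=1}^m(\lambda_g/\tau)\ge e^{2k-m}=N^2e^{-m}.$$
By solidity, $\mathcal C$ contains a rectangular box with sides $\lambda_1,\dots,\lambda_m$. There are two cases.

- If $m\le k$, this box gives $v_m\ge c\sqrt m\,\tau N^{2/m}$. Theorem 2 yields $\mathcal R\ge c\tau/\sqrt m\ge c\tau/\sqrt k$.
- If $m>k$, any $\lceil k\rceil$ of its sides give $v_{\lceil k\rceil}\ge c\sqrt k\,\tau$. Theorem 2 again yields $\mathcal R\ge c\tau/\sqrt k$.

For the $\ell_q$ ball, the inequality $\log(1+s^2)\le2|s|^q$ gives
$$\tau_j\le(2/j)^{1/q}. \tag{6}$$
A vector of unit $\ell_q$ norm with $\lceil5k\rceil$ equal nonzero coordinates gives $\tau_{5k}\ge ck^{-1/q}$. Finally, the last term of the upper bound is $O(N^{-1/30})$ when $G\le N^{1/3}$. ∎

For the next lemma, write $\theta(m,j)=\min\{m/j,\,j/m\}$.

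**Lemma 6.** *For every $a>1/2$ there are $\delta,C_a>0$ such that, for every $\mathcal C$ and $j>0$,*
$$j^ar_j\le C_a\max_m\ \theta(m,j)^\delta\,m^av_m .$$

**Proof.** Constants in this proof may depend on $a$. Fix $b\in(1/2,a)$. Let $\mathsf N(U,V)$ be the least number of translates of $V$ that cover $U$.

We use Pisier's theorem on regular ellipsoids ([13, Chapter 7]; see [7, (14)]). For every symmetric convex body $L\subset\mathbb R^d$, there is an ellipsoid $\mathcal E$ with
$$\max\{\mathsf N(L,t\mathcal E),\mathsf N(\mathcal E,tL)\}\le\exp(C_b\,d\,t^{-1/b})\qquad\text{for all }t\ge1 .$$

Let $K=\mathcal C-\mathcal C$. It contains a translate of $\mathcal C$, and $v_m(K)\le4v_m$ as above. Take a subspace $F$ of the span of $K$, of dimension $d\ge1$. Apply the theorem to $P_FK$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the semi-axes of $\mathcal E$, and put $m=\lfloor d/2\rfloor+1$.

Project the covering of $\mathcal E$ by translates of $P_FK$ onto the first $m$ axes. Comparing volumes gives $\lambda_m\le e^{C_bd/m}v_m(K)\le Cv_m$.

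Let $F'$ be the span of axes $m,\dots,d$. Then $P_{F'}\mathcal E$ lies in a ball of radius $\lambda_m$. So the number of balls of radius $t\lambda_m$ needed to cover $P_{F'}K$ is at most $\exp(C_bdt^{-1/b})$ for $t\ge1$, and at most $e^{C_bd}(3/t)^d$ for $t\le1$. It follows that, for all $s>0$,
$$r_s(P_{F'}K)\le Cv_m\min\{(m/s)^b,(m/s)^{2a-b}\}=Cs^{-a}\,\theta(m,s)^{a-b}\,m^av_m. \tag{7}$$

Start with $F$ equal to the span of $K$, and repeat the construction on the orthogonal complement of $F'$ in $F$. This decomposes the span into orthogonal subspaces $F'_i$, each satisfying (7) with some $m_i$. The dimension at least halves at every step. So $\theta_i=\theta(m_i,j)$ satisfies $\sum_i\theta_i^\eta\le C_\eta$ for every $\eta>0$, where we take $C_\eta\ge1$.

Choose $\eta=(a-b)/(4a)$ and $j_i=j\theta_i^\eta/C_\eta$. Then $\sum_ij_i\le j$ and $\theta(m_i,j_i)\le(j/j_i)\theta_i$. Taking the product of the coverings and using (7),
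$$j^ar_j\le j^a\sum_ir_{j_i}(P_{F_i'}K)\le C\sum_i(j/j_i)^{2a}\theta_i^{a-b}m_i^av_{m_i}\le C\sum_i\theta_i^{(a-b)/2}m_i^av_{m_i}.$$
The claim follows with $\delta=(a-b)/4$. ∎

**Proof of Theorem 5.** Constants in this proof may depend on $a$ and $\kappa$.

*Upper bound.* Dudley's inequality [13, Chapter 5] gives
$$G\le C\Big(r_{1/2}+\sum_{j\ge1}\frac{r_j}{\sqrt j}\Big)\le Ck^ar_k.$$
Also $r_{k/40}\le Cr_k$. Since $k^{a+1}N^{-1/5}$ is bounded, Theorem 3 gives $\mathcal R\le Cr_k/k$.

*Lower bound.* Lemma 6 supplies an $m$ with $\theta(m,k)^\delta m^av_m\ge ck^ar_k$. Comparing volumes gives $v_m\le e\,r_m$, so $m^av_m\le e\kappa k^ar_k$. Together these inequalities force $m\asymp k$ and $v_m\ge cr_k$. Then $N^{-2/m}\ge c$, and Theorem 2 gives $\mathcal R\ge cr_k/k$.

*Failure at $a=1/2$.* Take the simplex with $p=\lceil N^2\rceil$. Any cover by at most $N$ balls puts two vertices in one ball, so $r_k\ge1/\sqrt2$. Sudakov's inequality gives $\sqrt j\,r_j\le C\sqrt k$ for all $j$. So the hypothesis holds with a universal $\kappa$. But Theorem 6 gives $\mathcal R\asymp k^{-3/2}$, whereas $r_k/k\asymp k^{-1}$. ∎

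**Monotone vectors.** Monotone functions with values in $[0,1]$ have $L^2$ metric entropy $O(1/r)$ at scale $r$, under any probability measure [17, Theorem 2.7.5]. Hence $r_j\le C/j$.

Conversely, let $m=\lceil k\rceil$ and consider vectors that are constant on $m$ nearly equal blocks. They form a simplex of volume at least $(2m)^{-m/2}/m!$. So $r_k\ge v_m/e\ge c/k$, and Theorem 5 applies with $a=1$.

## E Details in Section 7

**Proof of Theorem 6.**

*Upper bound.* Algorithm 3 is non-interactive, and it is $\epsilon$-LDP by composition. Let
$$\mu_l=\frac1n\sum_i|y_{il}|,\qquad\zeta=\|\hat\mu-\mu\|_\infty.$$
Then $\|\mu\|_2\le1$, and Lemma 1 gives $\mathbb E\zeta\le C\sqrt{\log p/N}$.

Suppose first that $d<p$. Let $l_0$ minimize $\hat\mu_l$ over $J$. Some $l\in J$ has $\mu_l\le d^{-1/2}$, so $\hat\mu_{l_0}\le d^{-1/2}+\zeta$. Therefore
$$\mu_l\le d^{-1/2}+2\zeta\qquad\text{for }l=l_0\text{ and for all }l\notin J .$$
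Given $w\in\mathcal C$, form $w'$ by setting the coordinates outside $J$ to zero and adding their sum to coordinate $l_0$. For both the simplex and the ball, $w'\in\mathcal C\cap\mathbb R^J$ and $\|w-w'\|_1\le2$. Since $|\hat L(w)-\hat L(w')|\le\sum_l|w_l-w'_l|\mu_l$, we obtain
$$\min_{S_J}\hat L\le\min_{\mathcal C}\hat L+2k^{-3h/2}+4\zeta+1/N. \tag{8}$$
If $d=p$, then (8) is immediate.

By (6), which also covers the simplex, step 2 uses a frequency $\xi\ge ck^{3/2}$. Its cost is at most $N^{1/10}$, and $\sqrt2\le\Delta\le2$.

For a fixed dataset, $J$ is independent of $\tilde L$. We may therefore condition on $J$ and apply Lemma 4 with $S'=S_J$. The expected uniform error on $S_J$ is at most
$$C_hk^{-3h/2}+CN^{-2/5}\sqrt{d\log(6N)}\le C_h'k^{-3h/2}.$$
Together with (8) and the trivial bound $\mathrm{Err}_D\le2$, this proves the upper bound.

*Lower bound, first term.* Let $m=\lceil k\rceil\le p-1$. Both sets contain an $m$-dimensional simplex of volume $\sqrt{m+1}/m!$, so $v_m\ge c/\sqrt m$. By Theorem 2, the absolute loss has population minimax risk at least $\alpha_0=ck^{-3/2}$, where we may assume $\alpha_0\le1$. This settles $h=1$.

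For $h\ge2$, let $U$ have a fixed smooth density supported in $[-1,1]$, and put $\delta=\alpha_0/4$. The function
$$f_\delta(t,z)=\mathbb E|t-z-\delta U|$$
is convex in $t$ and lies within $\delta$ of $|t-z|$. So its population minimax risk is at least $\alpha_0-2\delta=\alpha_0/2$.

For $l\ge1$, its $l$-th derivative is bounded by $C_l\delta^{1-l}$. Hence $c_h\delta^{h-1}f_\delta\in\mathcal F_h$. This link has minimax risk at least $c_h\delta^{h-1}\alpha_0/2\ge c_h'k^{-3h/2}$.

*Lower bound, second term.* This is the standard argument for finding a heavy coordinate [1, 5]. Use the link $1-t$, which belongs to every $\mathcal F_h$. Put
$$\delta=\min\Big\{1,\ \frac1{14}\sqrt{\frac{\log p}{N}}\Big\}.$$
Under $P_l$, let $z=1$, and let $y$ be the $l$-th basis vector with probability $\delta$ and zero otherwise. The excess risk of $w$ is then $\delta(1-w_l)$.

Let $l$ be uniform on $[p]$, and compare $P_l$ with the distribution in which $y=0$. By Lemma 2, the mutual information between $l$ and the transcript is at most $44N\delta^2\le\frac14\log p$.

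At most one coordinate of the output exceeds $1/2$. Since $p\ge4$, Fano's inequality shows that the $l$-th coordinate is at most $1/2$ with probability at least $1/4$. So the expected excess risk is at least $\delta/8$.

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
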